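# Low-Noise Performance Analysis of Separately Decoded CSS and Surface Codes via Link Enumerators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the logical error rate of CSS codes on memoryless Pauli channels, with noiseless syndrome measurements and with $X$ and $Z$ errors decoded separately. We first give an upper bound, valid for every CSS code under minimum weight (MW) decoding, in which groups of equivalent corrections are counted once. For unrotated surface codes of any distance, we then find in closed form the exact leading coefficient of the $X$ and $Z$ failure probabilities, for the best and the worst tie-breaking rule. For example, on a depolarizing channel with $\rho\to0$, the best rule gives $\rho_L\approx594.6\rho^4$ for the $[[85,1,7]]$ code, against the weight enumerator bound $1215\rho^4$.

Next, we fix a small flip probability $q$ and let the distance grow. For square unrotated codes, the failure probability decays per unit distance by the factor $2\sqrt q+6q+o(q)$ under every MW decoder, and by $2\sqrt q+2\kappa q+o(q)$ under maximum likelihood decoding, with $\kappa\approx2.6945$. For square rotated codes the two factors are asymptotic to $\sqrt{27q/2}$ and $\gamma\sqrt q$, with $\gamma\approx3.6449$. Finally, on rotated toric codes of even distance $d$, the best MW decoder fails on $\gamma^{d+o(d)}$ errors of weight $d/2$. This disproves a conjecture of Beverland, Brown, Kastoryano and Marolleau.

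## 1 Introduction

The logical error rates required by quantum computers are too small to be estimated by direct simulation, so the choice of a code relies on analytical expressions. The main obstacle to obtaining them is degeneracy. One error pattern can be completed to many logical operators, and a sum over logical operators counts it many times.

Forlivesi, Valentini and Chiani [1] used the MacWilliams identities to obtain the weight enumerator (WE) of the logical operators. From it they bounded the fraction of errors of weight $t+1=\lceil d/2\rceil$ that a minimum weight (MW) decoder does not correct. For unrotated surface codes their bound is in closed form, while exact values were found only for short codes [1, 2]. Their bound also treats every heavier error as a failure, so it becomes trivial when the distance grows at a fixed physical error rate.

The leading term of the error rate can now be computed for a given code by enumerating its light logical operators [5, 6]. For unrotated codes, a closed form is known when $d$ is even [3, 4]. For odd $d$, the formula in [7] keeps the logical operators of weight $d$, and those of weight $d+1$ are considered in [1, 8]. The gap between most-probable-error decoding and maximum likelihood (ML) decoding of a fixed code is studied in [9].

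For rotated toric codes of even distance, Beverland et al. [4] proved that the number of failing errors of weight $d/2$ has exponential growth rate between $2+\sqrt2$ and $\sqrt{27/2}$. They conjectured that the upper value holds for every MW decoder. At a fixed flip probability $q$, the path counting method of [3], in the recent form of [10], bounds the decay factor per unit distance by $2\sqrt q+8q+o(q)$ for unrotated codes and by $(4+o(1))\sqrt q$ for rotated codes.

Here we sum over sequences of defects instead of logical operators, and we prove matching lower bounds at low noise. Throughout, syndromes are noiseless and $X$ and $Z$ errors are decoded separately. Under these assumptions we obtain:

- an upper bound that accounts for degeneracy and holds for every CSS code and error rate (Theorem 1), with closed forms for surface codes at low noise (Theorem 2);
- the exact leading coefficient for unrotated surface codes of every size, for the best and the worst MW decoder (Theorem 3);
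- the decay factor of square surface codes at small fixed $q$, under MW and ML decoding, to second order in $\sqrt q$ for unrotated codes and to first order for rotated codes (Theorem 4);
- a disproof of the conjecture of [4], together with the correct constant (Theorem 5).

The exchange argument behind Theorem 1 goes back to [3]. Counting an error once, rather than once per path, is the idea that gave the constant $\sqrt{27/2}$ in [4]. Weighting a matching by the number of shortest paths was proposed by Stace and Barrett [11] and developed in [12]. We show that such a decoder attains the ML decay factor to the orders above.

Section 2 fixes the notation, and Section 3 derives the upper bounds. Section 4 gives the exact coefficients of unrotated codes. Section 5 treats large distances, and Section 6 evaluates the formulas.

## 2 Preliminaries and Background

### 2.1 CSS Codes with Separate Decoding

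Each of the $n$ qubits independently suffers an error $X$, $Y$ or $Z$ with probability $p_X$, $p_Y$ or $p_Z$, and $\rho=p_X+p_Y+p_Z$. Separate decoding splits the problem into two *sectors*, with flip probabilities $q_X=p_X+p_Y$ and $q_Z=p_Z+p_Y$. On the depolarizing channel both equal $2\rho/3$. If $P_X$ and $P_Z$ are the failure probabilities of the sectors, the logical error rate satisfies

$$\max\{P_X,P_Z\}\le\rho_L\le P_X+P_Z. \tag{1}$$

We work in one sector and write $q$ and $P$. An error is a set $E$ of qubits, sums are symmetric differences, and the syndrome is the set of violated checks, or *defects*. A set with empty syndrome is either a stabilizer or a logical operator. Two errors are *equivalent*, or in the same *class*, if their sum is a stabilizer.

A decoder maps each syndrome to a correction with that syndrome, and it fails if the correction is not equivalent to the error. An MW decoder returns a lightest correction, with ties broken arbitrarily. The ML decoder chooses a most probable class and so minimizes $P$. In this paper ML always refers to one sector. It is optimal among all decoders when the $X$ and $Z$ components of the noise are independent, as on the phase flip channel.

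### 2.2 Surface Codes

A sector of a surface code with distance $d\ge2$ and width $h\ge2$ is a graph whose edges are the qubits.

- *Unrotated code.* The vertices are $(x,y)$ with $0\le x\le d$ and $1\le y\le h$. Horizontal edges join $(x,y)$ to $(x+1,y)$. Vertical edges join $(x,y)$ to $(x,y+1)$ for $0<x<d$.
- *Rotated code.* The vertices are $(x,y)$ with $0\le x\le d$, $0\le y\le h$ and $x+y$ of a fixed parity. Edges join $(x,y)$ to $(x+1,y\pm1)$, so there are no vertical edges.

The vertices with $0<x<d$ are the checks, and the others form the left and right boundaries. A code is *square* if $h=d$. A *slab* is the set of edges between two consecutive columns. A set with empty syndrome meets all slabs with the same parity, and it is a stabilizer exactly when this parity is even.

Both graphs are portions of a square lattice. Its basis $e_1,e_2$ is $(1,0),(0,1)$ in the unrotated case and $(1,1),(1,-1)$ in the rotated case. For a displacement $v=ie_1+je_2$, let $a(v)$ be its horizontal component, and let

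$$\ell(v)=|i|+|j|,\qquad N(v)=\binom{|i|+|j|}{|i|}$$

be the length and the number of its shortest paths.

## 3 Upper Bounds from Link Enumerators

### 3.1 General CSS Codes

**Definition 1 (Pieces and links).** Fix a family of nonempty qubit sets, called *pieces*, such that every error is a disjoint union of pieces with pairwise disjoint syndromes. Partition the pieces into *links*, each consisting of equivalent pieces. The enumerator of a link $\tau$ is $W_\tau=\sum_{\pi\in\tau}q^{|\pi|}$.

For any CSS code, the sets that are connected through shared checks can serve as pieces.

A *cover* of a syndrome is a set of links whose syndromes are nonempty and partition it. Given costs $c(\tau)\ge0$, a *$c$-decoder* chooses a cover of least total cost and returns the sum of one piece from each of its links.

Every MW decoder is a $c$-decoder for $c(\tau)=\min_{\pi\in\tau}|\pi|$. Indeed, the pieces of a lightest correction give a cover whose cost is at most its weight, and every cover gives a correction whose weight is at most its cost.

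**Definition 2 (Chains).** A *chain* is an ordered pair $(M,M')$ of covers of the same nonempty syndrome, subject to two conditions. The bipartite graph joining the links of $M$ and $M'$ that share a defect is connected, and the corrections given by $M$ and $M'$ are inequivalent. If $\tau$ consists of logical operators, we also call $(\{\tau\},\emptyset)$ a chain.

**Theorem 1.** *For every CSS code, every $q$, every $c$-decoder and every $s\ge0$,*

$$P\le\sum_{\substack{\text{chains}\\ c(M')\le c(M)}}\ \prod_{\tau\in M}W_\tau\ \le\sum_{\text{chains}}\ \prod_{\tau\in M}W_\tau e^{sc(\tau)}\prod_{\tau\in M'}e^{-sc(\tau)}. \tag{2}$$

*Proof.* Suppose that the decoder fails on $E$, and split $E$ into pieces as in Definition 1. If a piece is a logical operator, its link gives a chain with $M'=\emptyset$.

Otherwise, discard the pieces that are stabilizers. The links of the remaining pieces form a cover $M_E$. Let $\hat M$ be the decoder's cover, and split the bipartite graph of $(M_E,\hat M)$ into connected components. Each component is a pair of covers of one set of defects. Since the decoder fails, some component $(M,M')$ is a chain. Replacing $M'$ by $M$ in $\hat M$ gives another cover, so $c(M')\le c(M)$.

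In both cases $E$ contains pairwise disjoint pieces, one from each link of $M$. This event has probability at most $\prod_{\tau\in M}W_\tau$, which proves the first inequality. The second follows on inserting the factor $e^{s(c(M)-c(M'))}\ge1$. ∎

*Remark on degeneracy:* A bound based on the WE pays for every pair formed by an error and a wrong correction. In the first sum of (2), a link of $M'$ is paid for once, however many equivalent pieces it contains.

### 3.2 Closed Form Bounds for Surface Codes

Take as pieces the edge sets of *trails*, that is, walks without repeated edges. Pairing up the edges of an error at every check splits it into trails, and each defect is an end of exactly one of them. Open trails with the same two ends form a link. Closed trails are stabilizers and form one more link.

A chain is then a sequence of vertices that starts on the left boundary, passes through distinct checks and ends on the right boundary. Its links belong alternately to $M$ and $M'$. A cheapest cover is found in polynomial time by minimum weight perfect matching.

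For $q\le1/8$ put $\tilde q=q/(1-4q)^2\le1/2$. The *degeneracy-weighted (DW) decoder* assigns to a link with displacement $v$ the cost $-\log\big(N(v)\tilde q^{\ell(v)}\big)$, which is nonnegative because $N\le2^\ell$.

**Theorem 2.** *Let $0<\delta<1$. The following bounds hold for all $d$ and $h$.*

*(a) For an unrotated code and any MW decoder,*

$$P\le h\,\frac{(2+\delta)^2}{2-\delta^2}\,\delta^d\qquad\text{if}\quad q\le\frac{\delta^2(2-\delta^2)}{2(1+\delta)^2(2+\delta)^2}.$$

*(b) For a rotated code and any MW decoder,*

$$P\le h\,\frac{(9-\delta^2)^2}{4(3-\delta^2)^2}\,\delta^d\qquad\text{if}\quad q\le\frac{2\delta^2(3-\delta^2)^2}{3(1+\delta^2)(9-\delta^2)^2}.$$

*(c) For either code and $q\le1/8$, the DW decoder, and hence the ML decoder, has*

$$P\le2h\,\delta^d\qquad\text{if}\quad\sum_{v\ne0}\sqrt{N(v)\tilde q^{\ell(v)}}\;\delta^{-a(v)}\le1.$$

*Proof.* Suppose that $W_\tau e^{sc(\tau)}\le f(v)$ and $e^{-sc(\tau)}\le g(v)$ for all links with displacement $v$. Put $\Sigma_f=\sum_{v\ne0}f(v)\delta^{-a(v)}$, and define $\Sigma_g$ likewise. We claim that

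$$\Sigma_f\Sigma_g\le1\quad\Longrightarrow\quad P\le h\big(\max\{1,\Sigma_f\}+\max\{1,\Sigma_g\}\big)\delta^d. \tag{3}$$

Fix one of the at most $h$ starting vertices, and consider the chains whose first link is in $M$. Take a random walk whose independent jumps have alternately the laws $f\delta^{-a}/\Sigma_f$ and $g\delta^{-a}/\Sigma_g$. The term of a chain in (2) is at most $\delta^d\max\{1,\Sigma_f\}$ times the probability that the walk begins with that chain. No chain is a prefix of another, since only its last vertex has $x=d$. Hence these probabilities sum to at most one. Chains that begin in $M'$ are treated in the same way, and (3) follows.

For an MW decoder put $\lambda=e^s\ge1$. We may take $g(v)=\lambda^{-\ell(v)}$, and for $f(v)$ the sum of $(q\lambda)^{\text{length}}$ over all lattice walks with displacement $v$. Then

$$\Sigma_f\le\sum_{k\ge1}\sigma^k,\qquad\sigma=q\lambda\sum_{\ell(v)=1}\delta^{-a(v)}.$$

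Thus $\Sigma_f\Sigma_g\le1$ whenever $\sigma(1+\Sigma_g)\le1$. The sum $1+\Sigma_g$ factors into two two-sided geometric series. In case (a), choosing $\lambda=2/\delta$ gives

$$\sigma=\frac{2q(1+\delta)^2}{\delta^2},\qquad1+\Sigma_g=\frac{4-\delta^2}{2-\delta^2}\cdot\frac{2+\delta}{2-\delta}=\frac{(2+\delta)^2}{2-\delta^2}.$$

In case (b), choosing $\lambda=3/\delta$ gives

$$\sigma=\frac{6q(1+\delta^2)}{\delta^2},\qquad1+\Sigma_g=\left(\frac{9-\delta^2}{2(3-\delta^2)}\right)^2.$$

In both cases the hypothesis on $q$ is $\sigma(1+\Sigma_g)\le1$. Since $\Sigma_g>1$, the bracket in (3) equals $1+\Sigma_g$.

For (c), the steps of any walk with displacement $v$ contain those of a shortest path as a subsequence. Therefore

$$W_\tau\le Nq^\ell\sum_{m\ge0}\binom{\ell+m}{m}(4q)^m=\frac{Nq^\ell}{(1-4q)^{\ell+1}}\le N\tilde q^{\ell}.$$

With $s=1/2$ we may take $f=g=\sqrt{N\tilde q^\ell}$ in (3). ∎

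## 4 Exact Asymptotic Error Rate of Unrotated Surface Codes

Let $t=\lfloor(d-1)/2\rfloor$. For a fixed code, an MW decoder has $P=Cq^{t+1}+O(q^{t+2})$, where $C$ is the number of errors of weight $t+1$ on which it fails. We include the known even case [3, 4] for completeness.

**Theorem 3.** *Consider an unrotated code. If $d$ is even, every MW decoder has $C=\frac h2\binom d{d/2}$. If $d$ is odd, the least and the greatest values of $C$ over MW decoders are*

$$C_-=\binom d{t+1}\big[h+2t(h-1)\big],\qquad C_+=\binom d{t+1}\left[h+\frac{4t(t+1)}{t+2}(h-1)\right]. \tag{4}$$

*In both cases the least value is also the leading coefficient of the ML decoder. For square codes with $d\ge6$, MW decoders with counts $C_X$ and $C_Z$ in the two sectors give*

$$\rho_L=C_Xq_X^{t+1}+C_Zq_Z^{t+1}+O(\rho^{t+2}). \tag{5}$$

*Equation (5) also holds for $d=h=5$ when $C_X=C_Z=C_-$.*

*Proof.* Call a syndrome *ambiguous* if it is produced by two inequivalent errors $U,U'$ of weight at most $t+1$. An MW decoder can fail on an error of weight $t+1$ only at such a syndrome. Every slab is met an odd number of times by exactly one of $U$ and $U'$.

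If $d$ is even, $U$ and $U'$ are complementary halves of a row. The defects determine the row and the two halves. So there are $\frac h2\binom d{d/2}$ ambiguous syndromes, and each causes one failure.

Let $d=2t+1$. One of the two errors, say $U$, is odd in at least $t+1$ slabs, so it consists of $t+1$ horizontal edges in distinct slabs. Then $U'$ has one edge in each of the other $t$ slabs, and at most one further edge, which must be vertical. Thus $U+U'$ is either a row or a path with one vertical edge. It follows that $U$ has one of two forms:

1. $U$ lies in one row. There are $h\binom d{t+1}$ such sets.
2. For some $1\le i\le t$, the first $i$ edges of $U$ lie in one row and the others in an adjacent row. There are $2t(h-1)\binom d{t+1}$ such sets.

Conversely, each of these sets has an ambiguous syndrome.

Moreover, $U$ is the only error of weight at most $t+1$ in its class. A second one would occupy the same slabs, so their sum would consist of horizontal edges and miss a slab. But a nonempty set of horizontal edges with empty syndrome contains a full row. Errors in the opposite class are odd in only $t$ slabs, so none has form 1 or 2. Hence the sets $U$ correspond bijectively to the ambiguous syndromes.

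In form 1 the opposite class contains an error of weight $t$, and exactly one error of weight $t+1$ fails, namely $U$.

In form 2, let $g$ be the number of slabs strictly between edges $i$ and $i+1$ of $U$. The vertical edge of $U'$ can be placed in $g+1$ columns. So the opposite class contains $g+1$ errors of weight $t+1$ and no lighter one. Depending on how the tie is broken, either $1$ or $g+1$ errors fail. The $t$ slabs missed by $U$ are distributed among $t+2$ gaps, and each distribution occurs equally often. The average of $g$ is therefore $t/(t+2)$. Ties at different syndromes can be broken independently, which proves (4).

Any decoder fails on some error of weight at most $t+1$ at every ambiguous syndrome. This proves the statement on ML decoding.

Finally, a Pauli error of weight $t+1$ can fail in both sectors only if it consists of $Y$ operators and its support fails in both. The two graphs of a square code have the same $d^2$ qubits as horizontal edges, with rows and slabs exchanged. Under the hypotheses of (5), failure in one sector requires at least three horizontal edges in distinct slabs. Failure in the other sector confines these edges to two of its rows, that is, to two slabs of the first. The two events are incompatible, and (5) follows. ∎

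In the notation of [1], equation (5) says that on the depolarizing channel the fraction of corrected errors of weight $t+1$ is exactly

$$\beta_{t+1}=1-\frac{2^{t+1}(C_X+C_Z)}{3^{t+1}\binom n{t+1}}.$$

For square codes of odd distance, the best value of each count is $(d^2-d+1)\binom d{t+1}$.

## 5 Performance of Surface Codes at Large Distance

Define $\kappa$ and $\gamma>0$ by

$$\kappa=\sum_{a\ge0}\frac{\sqrt{a+1}}{2^a}\approx2.6945,\qquad G(z)=\sum_{\ell\ge1}z^\ell\sum_{i=0}^\ell\binom\ell i^{1/2},\qquad G(1/\gamma)=1.$$

Numerically $\gamma\approx3.6449$, while $\sqrt{27/2}\approx3.6742$. The strict inequalities

$$\kappa<3,\qquad\gamma<\sqrt{27/2} \tag{6}$$

do not depend on these evaluations. The first follows from $\sqrt{a+1}\le(a+2)/2$, which is strict for $a\ge1$. For the second, the Cauchy–Schwarz inequality, applied to the non-proportional sequences $\big(\binom\ell i(2/9)^\ell\big)^{1/2}$ and $3^{-\ell/2}$, gives

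$$G\big(\sqrt{2/27}\big)^2<\sum_{\ell\ge1}(4/9)^\ell\ \sum_{\ell\ge1}(\ell+1)3^{-\ell}=\frac45\cdot\frac54=1.$$

**Theorem 4.** *Consider square surface codes at a fixed flip probability $q$, and let $\Lambda$ be any limit point of $P^{1/d}$ as $d\to\infty$. As $q\to0$, uniformly over the limit points and the tie-breaking rules, $\Lambda$ is given by the following table.*

| Code | Any MW decoder | ML or DW decoder |
|---|---|---|
| Unrotated | $2\sqrt q+6q+o(q)$ | $2\sqrt q+2\kappa q+o(q)$ |
| Rotated | $\big(\sqrt{27/2}+o(1)\big)\sqrt q$ | $(\gamma+o(1))\sqrt q$ |

*The same expressions hold for $\rho_L^{1/d}$ under separate decoding, with $q=\max\{q_X,q_Z\}$.*

The rotated toric code of even distance $d$ is obtained by reading both coordinates of the rotated graph modulo $d$, so that all vertices are checks.

**Theorem 5.** *Consider one sector of the square rotated surface code or of the rotated toric code, with $d$ even. Let $C_{\min}$ be the least number of errors of weight $d/2$ on which an MW decoder fails. Then $C_{\min}^{1/d}\to\gamma$ as $d\to\infty$.*

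By (6), Theorem 5 disproves the conjecture of [4]. Theorem 4 shows that, for planar codes, the conjectured constant becomes correct when the limits $q\to0$ and $d\to\infty$ are exchanged.

### 5.1 Upper Bounds in Theorem 4

The conditions in Theorem 2(a) and (b) hold with equality for $\delta=2\sqrt q+6q+O(q^{3/2})$ and $\delta=\sqrt{27q/2}\,(1+O(q))$, respectively.

In Theorem 2(c), put $z=\sqrt{\tilde q}/\delta$, so that the summand is $\sqrt N z^\ell\delta^{\ell-a}$. There are $4\ell$ displacements of length $\ell$, and $N\le2^\ell$. For $z\le0.6$, the terms with $\ell-a\ge2$ therefore contribute $O(\delta^2)$. The sum is $G(z)+O(\delta^2)$ for the rotated code, and

$$\frac z{1-z}+2\delta\sum_{a\ge0}\sqrt{a+1}\,z^{a+1}+O(\delta^2)$$

for the unrotated code. It is at most one for some $z=1/\gamma-O(q)$ and some $z=\frac12-\frac\kappa2\sqrt q-O(q)$, respectively. These values give the stated upper bounds.

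The conditions of Theorem 2 remain true when $q$ decreases. By (1), the statement on $\rho_L$ will thus follow once the lower bounds on $P$ are proved.

### 5.2 A Family of Syndromes Confined to a Band

Fix an integer $K\ge2$.

**Definition 3 (Jumps, atoms and words).** For the rotated code, a *jump* is a displacement $(a,b)$ with $1\le a\le K$, $|b|\le a$ and $b\equiv a\pmod2$. An *atom* is an ordered pair of jumps.

For the unrotated code, a jump is either *flat* (F), equal to $(a,0)$ with $1\le a\le K$, or *tilted* (T), equal to $(a,\pm1)$ with $0\le a\le K$. An atom is a sequence of jumps of shape FF, FTFF or FFTF.

In both cases a *word* is a sequence of atoms.

A word is determined by its sequence of jumps, because no unrotated atom begins with T. For a word $w$ with jumps $v_1,v_2,\dots$, put $a(w)=\sum_ia(v_i)$ and

$$W_0=\prod_{i\text{ even}}N(v_i)q^{\ell(v_i)},\qquad W_1=\prod_{i\text{ odd}}N(v_i)q^{\ell(v_i)},\qquad\xi=\sum_i(-1)^i\ell(v_i).$$

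We draw every word from a fixed left boundary vertex nearest to mid-height. The *band* is the subgraph induced by the vertices within height $H=5K^2$ of that vertex, and $d$ is taken large enough for it to fit. A word is *admissible* if $a(w)=d$ and all shortest paths of its jumps lie in the band. Unrotated atoms begin and end with flat jumps, so these paths never need a vertical edge in a boundary column.

Let $w$ be admissible. Choosing a shortest path for every even jump gives an error $E_0$, and doing so for every odd jump gives an error $E_1$. Different jumps use different slabs, and different tilted jumps use different columns. Distinct choices therefore give distinct errors, and

$$\sum q^{|E_0|}=W_0,\qquad\sum q^{|E_1|}=W_1,\qquad|E_0|-|E_1|=\xi.$$

All these errors have the inner vertices of $w$ as their syndrome, and each $E_0+E_1$ is a logical operator.

At most $K+1$ admissible words share a syndrome. Indeed, the defects are visited from left to right. If a column contains two of them, the first is reached by a flat jump and so has the height of its predecessor. Only the height of the final vertex may remain undetermined.

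The first lemma counts admissible words by the standard method of types. For an atom $\alpha$, put $\theta(\alpha)=1$ if $\alpha$ is invariant under the reflection $y\mapsto-y$, and $\theta(\alpha)=2^{-1/K}$ otherwise. Weights of atoms are extended to words multiplicatively.

**Lemma 1.** *Let $\omega$ be a positive, reflection-invariant weight on atoms, and let $\delta>0$. Suppose that $\mu=\theta\omega\delta^{-a}$ is a probability distribution under which $\xi$ has mean zero. Fix $r\in\{0,1\}$. For all large $d$ there is a set $\mathcal W$ of admissible words with $\xi\in\{r,r+1\}$ and*

$$\sum_{w\in\mathcal W}\omega(w)\ge\delta^d\,d^{-O(1)}.$$

*If $\log(W_0/W_1)$ also has mean zero, then it is $O(1)$ on $\mathcal W$. The implied constants may depend on everything except $d$.*

*Proof.* Let $m=d/\mathbb E_\mu a$, and round the numbers $m\mu(\alpha)$ to integer multiplicities. A word with these multiplicities has $a=d+O(1)$ and $\xi=O(1)$. There are atoms with $(a,\xi)=(2,0)$ and $(3,1)$. Changing their multiplicities by bounded amounts, we obtain $a=d$ and $\xi\in\{r,r+1\}$.

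All multiplicities are still $m\mu(\alpha)+O(1)$, which gives the assertion on $\log(W_0/W_1)$. By Stirling's formula, their multinomial probability is at least $d^{-O(1)}$. Hence the words with these multiplicities have total $\theta\omega$-weight at least $\delta^dd^{-O(1)}$.

Cut such a word into consecutive groups, each containing $K$ atoms that are not reflection-invariant, except that the last may contain fewer. Proceeding from the left, reflect a group whenever its net vertical displacement has the same sign as the current height, measured from the start. A group changes the height by at most $2K^2$. So the height is at most $2K^2$ in absolute value between groups, and at most $4K^2+2K\le H$ along all shortest paths.

The resulting word is admissible and has the same $\omega$, $W_0$, $W_1$ and $\xi$. If it contains $k$ non-invariant atoms, it has at most $2^{k/K+1}=2/\theta(w)$ preimages. Take for $\mathcal W$ the set of resulting words. ∎

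**Lemma 2.** *There is an absolute constant $c_0$ with the following property. Consider a square code with $K^2q\le1/c_0$, and let $\mathcal W$ be a set of admissible words. Then every decoder has*

$$P\ge\frac{e^{-c_0K^4qd}}{K+1}\sum_{w\in\mathcal W}\min\{W_0(w),W_1(w)\}. \tag{7}$$

*If $\xi>0$ on $\mathcal W$, then every MW decoder has*

$$P\ge\frac{e^{-c_0K^4qd}}{K+1}\sum_{w\in\mathcal W}W_0(w). \tag{8}$$

*Proof of (7).* Keep, for each syndrome, the word with the largest summand. This loses at most a factor $K+1$. Condition on the set $D$ of errors outside the band. For each remaining word, the errors $E_0\cup D$ and $E_1\cup D$ have the same syndrome and are inequivalent. So the decoder fails on all errors of the first kind or on all of the second. The band has $O(K^2d)$ edges, and the error inside it equals a given $E_i$ with probability at least $q^{|E_i|}e^{-O(K^2qd)}$. Summing gives (7). ∎

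The proof of (8) must exclude that errors outside the band help the decoder. It is given in the Appendix.

### 5.3 Lower Bounds in Theorem 4

Take $K=\lceil q^{-1/10}\rceil$. Then $K^4q=o(\sqrt q)$ and $2^{-1/K}\to1$, and series with geometrically decaying terms can be truncated at $K$ with error $o(\sqrt q)$. We write $z=\sqrt q/\delta$ and $f(z)=\sum_{a=1}^Kz^a$. For a constant $\zeta$,

$$z=\tfrac12-\zeta\sqrt q\quad\Longrightarrow\quad\delta=2\sqrt q+4\zeta q+o(q),\qquad f(z)^2=1-8\zeta\sqrt q+o(\sqrt q). \tag{9}$$

*ML decoding.* Let $\omega=\sqrt{W_0W_1}$, and let $\delta_*$ solve $\Psi(\delta)=1$, where $\Psi(\delta)=\sum_\alpha\theta\omega\delta^{-a}$ is decreasing in $\delta$. Reversing the order of the jumps permutes the atoms and preserves $\mu$. It changes the signs of $\xi$ and $\log(W_0/W_1)$, so both have mean zero. Lemma 1 and (7) give $\Lambda\ge\delta_*(1-o(\sqrt q))$ for every decoder.

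For the rotated code, $\Psi\ge2^{-1/K}G_K(z)^2$, where $G_K$ is $G$ truncated at degree $K$. This exceeds one for any fixed $z>1/\gamma$ and large $K$. Hence $\delta_*\ge(\gamma-o(1))\sqrt q$.

For the unrotated code, with $z$ as in (9),

$$\Psi=f(z)^2+2\cdot2^{-1/K}f(z)^3\cdot2\delta\sum_{a=0}^K\sqrt{a+1}\,z^{a+1}=1+(4\kappa-8\zeta+o(1))\sqrt q.$$

This exceeds one for $\zeta<\kappa/2$ and small $q$. Hence $\delta_*\ge2\sqrt q+2\kappa q-o(q)$.

*MW decoding.* For $\lambda>0$ put

$$\Phi(\lambda,\delta)=\sum_\alpha\theta\,W_0\,\lambda^\xi\,\delta^{-a}.$$

There are atoms with $\xi$ of both signs, so the minimum over $\lambda$ is attained. Since $2\le a\le4K$ on atoms, this minimum decreases continuously from $\infty$ to $0$ as $\delta$ grows. Let $\delta_*$ be the value at which it equals one, and take $\omega=W_0\lambda^\xi$ with the minimizing $\lambda$. Stationarity in $\lambda$ says that $\xi$ has mean zero.

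Apply Lemma 1 with $r=1$. On $\mathcal W$ we have $\xi\in\{1,2\}$, so the ratio $W_0/\omega$ is bounded below independently of $d$. Thus (8) gives $\Lambda\ge\delta_*(1-o(\sqrt q))$.

To show that $\delta_*>\delta$, it suffices to prove $\Phi(\lambda,\delta)>1$ for all $\lambda$. Put $z_0=q\lambda/\delta$ and $z_1=1/(\lambda\delta)$, so that $z_0z_1=z^2$.

For the rotated code,

$$\Phi\ge2^{-1/K}\sum_{a=1}^K(2z_0)^a\ \sum_{a=1}^K(a+1)z_1^a. \tag{10}$$

Fix $z>\sqrt{2/27}$. For $K=\infty$, the right side exceeds one for every $z_1>0$. Indeed, if both series converge, this is equivalent to $2z_0>(1-z_1)^2$, which holds because $z_1(1-z_1)^2\le4/27<2z^2$. Outside a compact range of $z_1$, the right side exceeds one already for $K=2$. By monotonicity in $K$ and compactness, it exceeds one for all $z_1$ once $K$ is large. Hence $\delta_*\ge(\sqrt{27/2}-o(1))\sqrt q$.

For the unrotated code, the three shapes of atoms give

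$$\Phi=f(z_0)f(z_1)\left[1+2^{-1/K}\,2\delta\left(f(z_1)\sum_{a=0}^K(a+1)z_0^{a+1}+f(z_0)\sum_{a=0}^Kz_1^{a+1}\right)\right].$$

Take $z$ as in (9), and write $z_0=ze^\eta$ and $z_1=ze^{-\eta}$. Then

$$f(z_0)f(z_1)=\sum_{a,a'=1}^Kz^{a+a'}\cosh\big((a-a')\eta\big)\ge f(z)^2+z^3\eta^2.$$

If $|\eta|\ge q^{1/8}$, this alone exceeds one for small $q$. Otherwise $z_0,z_1=\frac12+o(1)$, and the square bracket is $1+(6+o(1))\delta$. In that case

$$\Phi\ge1+(12-8\zeta+o(1))\sqrt q,$$

which exceeds one for $\zeta<3/2$ and small $q$. Hence $\delta_*\ge2\sqrt q+6q-o(q)$. This completes the proof of Theorem 4. ∎

### 5.4 Proof of Theorem 5

For a syndrome $s$, let $n_i(s)$ be the number of errors of weight $d/2$ in its class $i$. If $n_i(s)>0$, no other class contains a lighter error. The best MW decoder therefore chooses a class with the largest $n_i(s)$, and

$$C_{\min}=\sum_s\Big(\sum_in_i(s)-\max_in_i(s)\Big)\le\sum_s\sum_{i<j}\sqrt{n_i(s)n_j(s)}. \tag{11}$$

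*Upper bound.* Every decoder has $P\ge C_{\min}q^{d/2}(1-q)^n$. For the planar code, letting $q\to0$ in Theorem 2(c) gives $C_{\min}\le2d\gamma^d$.

On the torus, a logical operator meets every slab an odd number of times, in at least one of the two directions. At the cost of a factor two, consider only the terms of (11) for which this direction is horizontal.

An error counted by $n_i$ and one counted by $n_j$ together contain exactly one edge per slab. They form a closed path that always moves to the right, and it passes from one error to the other exactly at the defects. Starting from a chosen defect, lift this path to the plane and record the displacements $v_1,\dots,v_k$ between consecutive defects. They satisfy $\ell(v_m)=a(v_m)\ge1$ and $\sum_ma(v_m)=d$.

The starting defect and this sequence determine $s$ and the pair $\{i,j\}$, and they arise from at most $\prod_mN(v_m)$ pairs of errors. There are $d^2/2$ vertices, so subadditivity of the square root gives

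$$C_{\min}\le d^2\sum_{k\ge1}[z^d]\,G(z)^k\le d^2\gamma^d.$$

For the last step, $\gamma^{-d}\sum_k[z^d]G(z)^k$ is the probability that a walk with positive increments, whose generating function is $G(z/\gamma)$, visits $d$.

*Lower bound.* Fix $K$ and set $q=1$ formally in $W_0$ and $W_1$, so that they count the errors $E_0$ and $E_1$. Apply Lemma 1 with $\omega=\sqrt{W_0W_1}$ and $r=0$. As in Section 5.3, both means vanish, and the normalizing value $\delta_K$ satisfies $\liminf_{K\to\infty}\delta_K\ge\gamma$.

For rotated words $\xi\equiv d\pmod2$. Hence $\xi=0$, and all the errors have weight $d/2$. For the planar code,

$$C_{\min}\ge\frac1{K+1}\sum_{w\in\mathcal W}\min\{W_0,W_1\}\ge\delta_K^d\,d^{-O(1)}.$$

For the torus, apply Lemma 1 with $d-2H$ in place of $d$. The final height of a word is even and at most $H$ in absolute value. Append $2H$ jumps $(1,\pm1)$ that return it to zero, which changes none of $W_0$, $W_1$ and $\xi$. For large $d$, the vertices of the closed word form a syndrome that determines the word, and its two families of errors are inequivalent. The same lower bound follows. Letting $d\to\infty$ and then $K\to\infty$ completes the proof. ∎

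## 6 Numerical Results

The values below are evaluations of the preceding formulas, and no simulation is involved.

*1) Comparison with the WE analysis.* The table gives the range of $C$ from Theorem 3. It also gives the asymptotic error rate on the depolarizing channel with the best tie-breaking rule in each sector.

| Code | Least and greatest $C$ | $\rho_L$, best rule | Value in [1] |
|---|---|---|---|
| $[[41,1,5]]$ | 210, 290 | $124.4\rho^3$ | $149.3\rho^3$ (for the decoder used there) |
| $[[85,1,7]]$ | 1505, 2261 | $594.6\rho^4$ | $1215\rho^4$ (bound) |
| $[[181,1,10]]$ | 1260, 1260 | $331.9\rho^5$ | $663\rho^5$ (bound) |

For the $[[85,1,7]]$ code, the worst rule gives $893.2\rho^4$.

*2) Comparison with exhaustive searches.* For the $[[13,1,3]]$ code, (4) gives $C_-=21$. This agrees with the value $\beta_2=19/26=1-21/78$ found in [1] for the phase flip channel. For the $[[41,1,5]]$ code, the failing fraction $0.0212$ reported in [2] corresponds to about $226$ errors. This lies in our range and shows that the tie-breaking used there can be improved.

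*3) A finite error rate.* Consider the $[[181,1,10]]$ code on a depolarizing channel with $\rho=10^{-3}$. The non-asymptotic bound of [1] contains the term $\binom{181}6\rho^6(1-\rho)^{175}>3.7\cdot10^{-8}$. Theorem 2(a) applies with $\delta=0.0562$ and gives $\rho_L<1.4\cdot10^{-11}$. The same $\delta$ works at every distance. For very short codes, the bound of [1] can be the smaller of the two.

## 7 Conclusions

Grouping equivalent corrections into links gives an error bound for every separately decoded CSS code. For square surface codes, it determines the low-noise decay factor to the orders stated in Theorem 4. On the depolarizing channel, for instance, MW decoding of the rotated code has decay factor $(3+o(1))\sqrt\rho$. By (6), at every sufficiently small fixed error rate, degeneracy-weighted matching outperforms all MW decoders by a factor exponential in the distance. We also determined the exact effect of tie-breaking on the leading term for unrotated codes, and the growth rate of the best leading coefficient for rotated codes of even distance.

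The analysis does not cover noisy syndrome extraction, or decoders that exploit the correlation between $X$ and $Z$ errors.

## Appendix

We prove (8). Put $R=32K+16$. Call a vertex an *anchor* if it lies in the band or on the left boundary. A square code has $O(K^2d)$ anchors. Call the set $D$ of errors outside the band *sparse* if every trail $T$ that visits an anchor satisfies $|T\cap D|<|T|/R$.

*Probability of sparseness.* Suppose that the condition fails at an anchor $u$, for a trail containing $b\ge1$ edges of $D$. Then some walk from $u$ of length at most $2Rb$ traverses $b$ distinct edges of $D$. List them in order of first traversal. Each is specified by its starting vertex and one of four directions.

The successive displacements of the starting vertices, written in the basis $e_1,e_2$, form a vector of $\mathbb Z^{2b}$ with $\ell_1$-norm at most $2Rb$. The number of such vectors is at most

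$$2^{2b}\binom{2Rb+2b}{2b}\le\big(2e(R+1)\big)^{2b}.$$

So the condition fails at $u$ with probability at most $\sum_{b\ge1}\big(16e^2(R+1)^2q\big)^b=O(K^2q)$.

Harris's inequality [13] states that, under a product measure, the probability of an intersection of decreasing events is at least the product of their probabilities. The conditions at the anchors are decreasing events. Hence $D$ is sparse with probability at least $e^{-O(K^4qd)}$.

It now suffices to show that every MW decoder fails on $E_0\cup D$ when $D$ is sparse and $\xi>0$. Summing over the errors $E_0$, as in the proof of (7), then gives (8).

*Reduction to a weight inequality.* Let $m_D$ be the least weight in the class of $D$. The class of $E_1\cup D$ contains an error of weight at most $|E_1|+m_D<|E_0|+m_D$. It therefore suffices to prove

$$|E_0+D+S|\ge|E_0|+m_D\quad\text{for every stabilizer }S. \tag{12}$$

Split $S$ into edge-disjoint trails by pairing its edges at each check. An even number of these trails join the two boundaries, and we group those in pairs. This divides $S$ into *parts*, each of which is a closed trail, a trail with both ends on one boundary, or a pair of crossing trails. Every part is a stabilizer.

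The parts disjoint from $E_0$ sum to a stabilizer $S'$, and $|E_0+D+S'|=|E_0|+|D+S'|\ge|E_0|+m_D$. Since the parts are edge-disjoint, (12) follows if every other part $T$ satisfies

$$|T|-2|T\cap E_0|\ge2|T\cap D|. \tag{13}$$

*Proof of (13).* Call a slab *free* if it contains no edge of $E_0$. Definition 3 gives three facts:

1. $E_0$ has at most one edge in each slab.
2. Any $2K+1$ consecutive slabs include a free one. This holds because an odd jump occupies at least one slab, except possibly the tilted jump of an atom FFTF.
3. There is a free slab between any two vertical edges of $E_0$, and between each of them and either boundary. This holds because such an edge comes from an atom FTFF, where the tilted jump has a flat odd jump on each side.

The part $T$ meets $k\ge1$ consecutive slabs, each at least twice. Put $m=|T|-2k\ge0$. Let $g$ be the number of free slabs among these $k$, and let $j$ be the number of vertical edges in $T\cap E_0$. By fact 1, $|T\cap E_0|\le k-g+j$, so

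$$|T|-2|T\cap E_0|\ge m+2g-2j. \tag{14}$$

Vertical edges lie in no slab, so $j\le m$. Fact 3 gives $j\le g+1$, and it gives $j\le g$ if $T$ reaches a boundary. If $j=g+1$, then $T$ is a closed trail with a vertical edge. It then has at least two vertical edges, so $m\ge2$. In all cases the right side of (14) is nonnegative. This proves (13) when $T\cap D=\emptyset$.

Now let $b=|T\cap D|\ge1$. Every trail of $T$ visits an anchor, since it meets $E_0$ or joins the two boundaries. Sparseness gives $|T|>Rb$. By fact 2, $g\ge k/(2K+1)-1$, and hence $m+g\ge|T|/(4K+2)-1$. Using $2j\le\frac12m+\frac32(g+1)$, we obtain

$$m+2g-2j\ge\frac{m+g-3}2\ge\frac{|T|}{8K+4}-2>4b-2\ge2b.$$

This proves (13), and with it (8). ∎
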